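# Importance Weighted Bounds Need Not Be Tight to Match Maximum Likelihood

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how tight an importance weighted bound must be for its maximizer to be statistically equivalent to the maximum likelihood estimator. The classical argument requires the bound, summed over $n$ observations, to come within $o(1)$ nats of the maximized log-likelihood. We show that with $K$ particles a shortfall of $o(\min\{K,\sqrt n/\log n\})$ nats is enough, provided the score has an exponential moment under the posterior. This holds for any inference network, with no moment conditions on its weights. Neither term can be improved, and a stretched exponential moment does not suffice. For proposals that do satisfy moment conditions, the best previous guarantee required $K$ to exceed a power of $n$ strictly between $\sqrt n$ and $n$. We lower this to $\sqrt n$ and identify the bias that appears below that threshold.

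## 1 Introduction

Latent variable models are routinely fitted by maximizing a lower bound on an intractable likelihood (Kingma & Welling, 2014; Rezende et al., 2014). The importance weighted auto-encoder (IWAE) bound of Burda et al. (2016) can be tightened in two ways: by enriching the inference network, or by drawing more particles from it. Both are expensive, so it matters how much tightening is needed before the fitted model is as good as maximum likelihood.

The general answer has been demanding. A log-likelihood is locally quadratic, so an error of $\Gamma$ per observation can move its maximizer by $\sqrt\Gamma$. This is negligible next to the statistical error only when $\Gamma=o(1/n)$. Since the IWAE gap is typically of order $1/K$, the argument asks for more particles per observation than there are observations.

Chérief-Abdellatif et al. (2025) improved this to $K\gg n^{\delta/2}$, where $\delta\in(1,2)$ depends on the smoothness of the weights, and described a phase transition between $\sqrt n$ and $n$. Their result leaves two questions. Their condition is only sufficient, so the true threshold is unknown. They also need a convergent, finite-dimensional variational parameter and weights with more than two moments. Neural inference networks are not identifiable, and diagnostics suggest that their weights often have infinite variance (Mattei & Frellsen, 2022).

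We answer both questions. Our main tool is an inequality showing that a $K$-particle bound with gap $G$ has gradient bias of order $\sqrt{G/K}+G$, up to a logarithm, whatever the proposal. A given gap is therefore less harmful when it is reached with more particles. For regular models with light-tailed scores, it follows that $K\gg\sqrt n\log n$ is enough for any family of inference networks containing one reasonable proposal. Under the moment hypotheses of Chérief-Abdellatif et al., we show that $K\gg\sqrt n$ is enough for every $\delta$. We complete these results with matching lower bounds.

## 2 Background and Notation

Let $x_1,\dots,x_n$ be i.i.d. from $P$, and let $p_\theta(x,z)$, $\theta\in\Theta\subseteq\mathbb R^d$, be a possibly misspecified model. All densities, including proposals $q(z|x)$, are strictly positive. We assume that $\log p_\theta(x)$ and $\log p_\theta(z|x)$ are continuously differentiable in $\theta$, and that the score $s=\nabla_\theta\log p_\theta(z|x)$ has posterior mean zero. Suprema and estimators are taken to be measurable.

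For fixed $\theta$ and $x$, write $p$ for the posterior, $q$ for the proposal and $r=p/q$ for the normalized weight. We write $p(f)=\int fp$, and $\|\cdot\|_a$ for the $L^a(q)$ norm. Given $z_1,\dots,z_K$ i.i.d. from $q$, set $r_k=r(z_k)$ and $\bar r=\frac1K\sum_kr_k$. The gap, the log-likelihood and the IWAE bound are
$$
G=-\mathbb E\log\bar r\ge0,\qquad \ell_n(\theta)=\frac1n\sum_i\log p_\theta(x_i),\qquad \mathcal L_n(\theta,q)=\ell_n(\theta)-\frac1n\sum_iG_i,
$$
where a subscript $i$ refers to the observation $x_i$. The number of particles $K$ may depend on $n$.

Let $q_K$ be the law of one particle selected with probability proportional to its weight. By symmetry,
$$
q_K=h(r)\,p,\qquad h(t)=\mathbb E\,\frac{K}{t+r_2+\dots+r_K}. \tag{1}
$$
The usual IWAE gradient estimator for $\theta$ has mean $\nabla\log p_\theta(x)+q_K(s)$. We therefore call a pair $(\tilde\theta,\tilde q)$ *stationary* if, at that pair,
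$$
\nabla\ell_n(\tilde\theta)+\frac1n\sum_iq_{K,i}(s_i)=0. \tag{2}
$$
The proposal $\tilde q$ may depend on the data in any way. The *shortfall* of the pair is
$$
\Gamma_n=\sup_\theta\ell_n(\theta)-\mathcal L_n(\tilde\theta,\tilde q)=\Big(\sup_\theta\ell_n(\theta)-\ell_n(\tilde\theta)\Big)+\frac1n\sum_iG_i. \tag{3}
$$

Our asymptotic results use the usual regularity of the exact likelihood.

**Assumption R.** There are an interior point $\theta^*$ and a matrix $J\succ0$ such that:

1. the maximum likelihood estimator $\hat\theta$ satisfies $\sqrt n(\hat\theta-\theta^*)\Rightarrow N(0,\Sigma)$;
2. $\ell_n(\theta_n)\ge\ell_n(\hat\theta)-o_p(1)$ implies $\theta_n\to\theta^*$ in probability;
3. $\ell_n$ is $C^2$ near $\theta^*$, and $\nabla^2\ell_n\to-J$ in probability, uniformly on any shrinking sequence of balls about $\theta^*$.

Taylor's theorem then gives $\ell_n(\hat\theta)-\ell_n(\theta^*)=O_p(1/n)$. For any consistent $\tilde\theta$, it also gives
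$$
\tilde\theta-\hat\theta=-(J+o_p(1))^{-1}\nabla\ell_n(\tilde\theta). \tag{4}
$$
We call $\tilde\theta$ *efficient* if $\sqrt n(\tilde\theta-\hat\theta)\to0$ in probability.

By (2) and (4), efficiency is decided by the gradient bias $q_K(s)$. This reduction is standard (Ogden, 2017), and Turner & Sahani (2011) stressed that parameter bias depends on how the gap varies with $\theta$. For simulated likelihood with a fixed simulator and independent draws, Lee (1992, 1995) found a $\sqrt n$ threshold under strong regularity conditions. For single-sample bounds, there are efficiency results in particular models (Hall et al., 2011; Bickel et al., 2013) and a general M-estimation theory (Westling & McCormick, 2019).

For a fixed proposal with enough moments, the bias is known to be $O(1/K)$ (Agapiou et al., 2017; Rainforth et al., 2018; Daudel & Roueff, 2024; Deligiannidis et al., 2024). Training, however, controls only the gap of the learned proposal. The known consequence of a small gap is $\mathrm{KL}(q_K\|p)\le G$ (Cremer et al., 2017; Domke & Sheldon, 2018). Combined with weighted Pinsker inequalities (Bolley & Villani, 2005), it bounds the bias by a multiple of $\sqrt G$, which returns the classical requirement.

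## 3 Bounding the Gradient Bias by the Gap

Our main inequality improves $\sqrt G$ by a factor of $\sqrt K$, until it reaches order $G$.

**Theorem 1.** *For every $K\ge1$ and every $p,q$ with $G<\infty$,*
$$
\mathrm{TV}(q_K,p)\le\sqrt{G/K}+3G. \tag{5}
$$
*Moreover, if $p(e^{|f|})\le B$, then*
$$
|q_K(f)-p(f)|\le\Omega_K(G,B):=2\sqrt{BG/K}+3G+6G\log(1+B/G). \tag{6}
$$

We outline the argument here and give the proof in Appendix A. A particle of weight $r$ moves $\bar r$ by $y=(r-1)/K$. We show that the gap is at least $K$ times the gap caused by one such move, so it controls $K\,\mathbb E\min(y^2,|y|)$. Jensen's inequality in (1) gives $q_K\ge p/(1+y)$, and the mass left over is at most $2G$. Weights near one then contribute an error of order $\sqrt{G/K}$ in $L^2(p)$, and all other weights contribute total mass of order $G$.

### 3.1 From One Observation to the Estimator

Inequality (6) involves the proposal only through $G$, so we need a tail condition on the model alone.

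**Assumption S.** There are a closed ball $U$ about $\theta^*$ and $\sigma>0$ such that $M(x,z)=\sup_{\theta\in U}|\nabla_\theta\log p_\theta(z|x)|$ satisfies
$$
\mathbb E_{x\sim P}\sup_{\theta\in U}\int e^{M(x,z)/\sigma}p_\theta(z|x)\,dz<\infty.
$$

**Theorem 2.** *Let $(\tilde\theta,\tilde q)$ be stationary.*

*(a) Suppose that, at $\tilde\theta$, $\frac1n\sum_ip_i(e^{|v^\top s_i|/\sigma})\le B$ for all unit vectors $v$. Then $|\nabla\ell_n(\tilde\theta)|\le\sigma\,\Omega_K(\Gamma_n,B)$.*

*(b) Suppose that R and S hold and $\Gamma_n=o_p(1)$. There is a constant $C$, depending only on the model and $P$, such that with probability tending to one*
$$
|\tilde\theta-\hat\theta|\le C\Big(\sqrt{\Gamma_n/K}+\Gamma_n\log(1/\Gamma_n)\Big). \tag{7}
$$
*In particular, $\tilde\theta$ is efficient whenever*
$$
n\Gamma_n=o_p\big(\min\{K,\ \sqrt n/\log n\}\big). \tag{8}
$$
*If $M$ is bounded, both logarithms can be removed.*

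*Proof.* Apply (6) to $f=v^\top s_i/\sigma$ for each observation. The function $\Omega_K$ is nondecreasing in both arguments. It is also jointly concave, because $G\log(1+B/G)$ is the perspective of a concave function. Averaging and using (2) and (3) gives (a).

For (b), equation (3) and R show that $\tilde\theta$ is consistent. By S and the law of large numbers, the hypothesis of (a) holds for a fixed $B$ with probability tending to one. Then (4) gives (7), which implies the claim about (8). For bounded $M$, use (5) in place of (6). ∎

Part (a) holds for every sample size, has no explicit dependence on dimension, and does not require identifiability. Part (b) recovers the classical condition at $K=1$. The tolerable shortfall then grows linearly in $K$ until it reaches $\sqrt n/\log n$ nats.

### 3.2 Arbitrary Inference Networks

To bound the shortfall, it is enough to compare the trained pair with one reference proposal. For a nonrandom proposal $q_n^0$ and $\beta\in(0,1]$, define
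$$
V_n=\mathbb E_{x\sim P}\Big[\big(1+\mathrm{KL}(q^0_n\|p)\big)\,\|r-1\|_{1+\beta}^{1+\beta}\Big],
$$
evaluated at $(\theta^*,q_n^0)$.

**Corollary 1.** *Assume R and S. Suppose that $\tilde\theta$ locally maximizes $\mathcal L_n(\cdot,\tilde q)$ and that $\mathcal L_n(\tilde\theta,\tilde q)\ge\mathcal L_n(\theta^*,q_n^0)$. Both hold for a joint maximizer over any family containing $q_n^0$. Then $\tilde\theta$ is efficient if*
$$
K\to\infty\quad\text{and}\quad nV_nK^{-\beta}=o\big(\min\{K,\sqrt n/\log n\}\big).
$$
*For bounded $V_n$, it suffices that $K^\beta\gg\sqrt n\log n$.*

The proof is in Appendix B. The family may grow with $n$, contain proposals of infinite variance, or fit a separate proposal to each observation. The corollary also gives an exchange rate between the two ways of tightening the bound. When $\beta=1$ and $V_n\le1/\log^2n$, it requires only $K\gg\max\{1,\sqrt{nV_n}\}$.

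As an example, suppose that $x$ takes finitely many values and $z$ has a standard Gaussian prior. Suppose also that $\log p_\theta(x|z)$ and its $\theta$-gradient are $O(1+|z|^2)$, uniformly on $U$. This covers logistic mixed models with a finite set of designs, logistic item response models, and Bernoulli decoders with smooth Lipschitz activations. The posterior is at most a constant times the prior. Hence S holds, and the prior is a reference proposal with $\beta=1$. Whenever R holds, $K\gg\sqrt n\log n$ is therefore enough for *every* encoder class that can output the prior.

## 4 Locating the Threshold under Moment Conditions

We now drop S and instead assume moments of the proposals $\{q_\phi:\phi\in\Phi\}$. Fix $\alpha\in(1,\infty)$, let $\delta=\alpha/(\alpha-1)$, and let $U$ be a ball about $\theta^*$. Suprema in this section are over $(\theta,\phi)\in U\times\Phi$.

**Theorem 3.** *Assume R and $K\to\infty$. Let $(\tilde\theta,q_{\tilde\phi})$ be stationary, with $\tilde\theta$ consistent.*

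*(a) If, for some $\beta\in(0,1]$,*
$$
\mathbb E_{x\sim P}\sup\ \|s\|_\alpha\,\|r\|_{(1+\beta)\delta}^{1+\beta}<\infty, \tag{9}
$$
*then $\tilde\theta-\hat\theta=O_p(K^{-\beta})$. Thus $K\gg n^{1/(2\beta)}$ gives efficiency.*

*(b) The conclusion of (a) also holds, with $\beta=1$, if $\alpha>2$ and*
$$
\mathbb E_{x\sim P}\sup\Big(\|r\|_4^3+\|rs\|_2^2+\|r-1\|_2^2\,\|s\|_\alpha^2\Big)<\infty. \tag{10}
$$

*(c) Suppose that (9) holds with $\beta=1$ and $\tilde\phi\to\phi^*$ in probability. Suppose that, for almost every $x$, $r^{2\delta}$ is uniformly integrable over $U\times\Phi$ and $b(\theta,\phi;x)=q_\phi(r^2s)$ is continuous at $(\theta^*,\phi^*)$. With $b^*=\mathbb E_{x\sim P}\,b(\theta^*,\phi^*;x)$,*
$$
K(\tilde\theta-\hat\theta)\to-J^{-1}b^*\quad\text{in probability}.
$$
*Hence, if $b^*\ne0$, then $\tilde\theta$ is efficient if and only if $K/\sqrt n\to\infty$. If $\sqrt n/K\to c<\infty$, then $\sqrt n(\tilde\theta-\theta^*)\Rightarrow N(-cJ^{-1}b^*,\Sigma)$.*

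The proof is in Appendix C. Where derivative and integral can be exchanged, $b$ is half the $\theta$-gradient of the variance of $r$. This is the coefficient that Rainforth et al. (2018) found for the expected gradient at a fixed proposal.

Condition (10) follows from assumptions (A4) and (A9)(iv) of Chérief-Abdellatif et al. (2025). They use the first for consistency of the variational parameter and the second for asymptotic normality. Under those hypotheses, their requirement $K\gg n^{\delta/2}$ can thus be replaced by $K\gg\sqrt n$ for every $\delta$. Condition (9) with $\beta=1$ is a uniform version of the first-order moment condition that they impose at the limit point. It too gives $\sqrt n$, without second derivatives of the weights.

## 5 Matching Lower Bounds

Theorem 3(c) gives necessity for individual models. We now show that the remaining rates cannot be improved in the worst case.

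**Theorem 4.** *In each part, the model is fixed, well specified and satisfies R, and $(\tilde\theta,\tilde q)$ is a global maximizer of the bound.*

*(a) There are a model satisfying S and a constant $c>0$ with the following property. For any sequence $K$, and any $\gamma_n\to0$ with $n\gamma_n\to\infty$, there are nonrandom proposal families such that $\Gamma_n=O_p(\gamma_n)$ and, with probability tending to one,*
$$
|\tilde\theta-\hat\theta|\ge c\Big(\sqrt{\gamma_n/K}+\gamma_n\log(1/\gamma_n)\Big).
$$

*(b) There is a model with $\sup_{\theta,x}p(e^{M^\kappa})<\infty$ for every $\kappa\in(0,1)$, for which the same statement holds with lower bound $c\sqrt{\gamma_n}$.*

*(c) For every $\alpha>1$, $\beta\in(0,1]$ and $0<\rho<1/(2\beta)$, there are a model and a single proposal satisfying (9) such that $\sqrt n|\tilde\theta-\hat\theta|\to\infty$ in probability whenever $K\le n^\rho$. This example also satisfies S and has bounded $V_n$.*

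The constructions are in Appendix D. By (a), a guarantee on the shortfall of any larger order than (8) does not even ensure $\sqrt n$-consistency. By (b), slightly heavier score tails restore the classical rate for every $K$, unless the proposals are restricted. By (c), the exponents in Corollary 1 and Theorem 3(a) are optimal.

## 6 Conclusions

We have shown that an importance weighted bound can fall short of the likelihood by $o(\min\{K,\sqrt n/\log n\})$ nats at no first-order statistical cost, for any inference network, and that this tolerance is sharp. Under the moment conditions of earlier work, the threshold on the number of particles is $\sqrt n$. Larger thresholds do occur under weaker moment conditions.

Our results concern exact stationary points of the bound and do not address the cost of finding them. The efficiency statements also need a regular likelihood. For non-identifiable decoders, Theorem 2(a) still controls the likelihood gradient, but we do not derive a rate of estimation.

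## Appendix A. Proof of the Gap Inequality

Throughout the appendices,
$$
y=\frac{r-1}K,\qquad y_k=\frac{r_k-1}K,\qquad \xi=\sum_{k\ge2}y_k,\qquad \Lambda(a)=a-1-\log a.
$$
Thus $\mathbb Ey=0$, $\bar r=1+y_1+\xi$ and $G=\mathbb E\Lambda(\bar r)$. Expectations over latent variables are under $q$.

We begin with a lower bound on the gap. It uses the Frullani integral for the logarithm, a standard device for sums of independent variables (e.g. Merhav & Sason, 2020).

**Lemma 1.** *Let $D(y)=Ky^2/\max(1,1+y)$. Then $\mathbb ED(y)\le2G$.*

*Proof.* With $\psi(u)=e^{-u}-1+u\ge0$, Frullani's integral gives
$$
\Lambda(a)=\int_0^\infty e^{-t}\,\psi\big(t(a-1)\big)\frac{dt}t .
$$
By independence and $\mathbb Ey=0$,
$$
\mathbb E\psi\Big(t\sum_ky_k\Big)=\big(1+\mathbb E\psi(ty)\big)^K-1\ge K\,\mathbb E\psi(ty).
$$
Tonelli's theorem yields $G\ge K\,\mathbb E\Lambda(1+y)$. Finally,
$$
\Lambda(1+y)=\int_0^y\frac{u}{1+u}\,du\ge\frac{y^2}{2\max(1,1+y)}.\qquad∎
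$$

**Proof of Theorem 1.** If $G=0$ then $q_K=q=p$, so assume $G>0$.

Jensen's inequality in (1) gives $h(r)\ge1/(1+y)$. This step is familiar from one-shot coding and iterated resampling (Yassaee et al., 2013; Andrieu et al., 2018). It shows that $\nu_0=q_K-p/(1+y)$ is nonnegative. Since $r=1+Ky$, its mass is
$$
\int\nu_0=\mathbb E\frac{ry}{1+y}=\mathbb E\Big[y+\frac{(K-1)y^2}{1+y}\Big]\le\mathbb ED(y)\le2G,
$$
where we used $1+y\ge(K-1)/K$ for $y<0$.

Let $I=\{1/2\le r\le2\}$ and write
$$
q_K-p=a\,p+\nu,\qquad a=-\frac y{1+y}\mathbf 1_I,\qquad \nu=\nu_0-\frac y{1+y}\mathbf 1_{I^c}\,p.
$$
Note that $r\le1+y$ whenever $r\le1$. There are four ranges to consider.

- If $1\le r\le2$, then $r/(1+y)^2\le2/(1+y)$.
- If $1/2\le r<1$, then $r/(1+y)^2\le1/r\le2$.
- If $r>2$, then $r\le2Ky$.
- If $r<1/2$, then $r/(1+y)\le1\le2K|y|$.

The first two give $ra^2\le2D(y)/K$. The last two give $r|y|/(1+y)\le2D(y)$ on $I^c$. By Lemma 1,
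$$
p(a^2)\le4G/K,\qquad\int|\nu|\le6G. \tag{11}
$$
Cauchy–Schwarz now proves (5).

For (6), note that $|\nu|\le p+q_K$, because $0\le\nu\le q_K$ on $I$ and $\nu=q_K-p$ elsewhere. We also need the known bound $\mathrm{KL}(q_K\|p)\le G$. It follows from $h(r_1)=\mathbb E[1/\bar r\mid z_1]$, Jensen's inequality and symmetry:
$$
\mathrm{KL}(q_K\|p)=\mathbb E\big[r_1h(r_1)\log h(r_1)\big]\le\mathbb E\Big[\frac{r_1}{\bar r}\log\frac1{\bar r}\Big]=G.
$$
The Donsker–Varadhan inequality then gives, for every $g\ge0$,
$$
q_K(g)\le G+\log p(e^g). \tag{12}
$$

Take $t=\log(1+B/G)$ and $g=(|f|-t)_+$. Then $p(e^g)-1\le Be^{-t}\le G$, so $p(g)\le G$ and $q_K(g)\le2G$. Using $f^2\le e^{|f|}$, $|f|\le t+g$ and (11), we obtain
$$
|q_K(f)-p(f)|\le\sqrt{B\,p(a^2)}+t\int|\nu|+p(g)+q_K(g)\le\Omega_K(G,B).\qquad∎
$$

## Appendix B. Proof for Arbitrary Inference Networks

The inequality of von Bahr & Esseen (1965) states that $\mathbb E|\sum X_k|^{1+\beta}\le2\sum\mathbb E|X_k|^{1+\beta}$ for independent centered $X_k$ and $\beta\in[0,1]$. It gives
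$$
\max\big\{\mathbb E|\bar r-1|^{1+\beta},\ \mathbb E|\xi|^{1+\beta}\big\}\le2K^{-\beta}\,\mathbb E|r-1|^{1+\beta}. \tag{13}
$$

**Lemma 2.** *For $K\ge4$ and $\beta\in(0,1]$,*
$$
G\le34\big(1+\mathrm{KL}(q\|p)\big)K^{-\beta}\,\mathbb E|r-1|^{1+\beta}.
$$

*Proof.* On $\{\bar r\ge1/2\}$ we have $\Lambda(\bar r)\le\min\{(\bar r-1)^2,|\bar r-1|\}\le|\bar r-1|^{1+\beta}$.

On $\{\bar r<1/2\}$ we have $\Lambda(\bar r)\le-\log\bar r\le\frac1K\sum_k\log^+(1/r_k)$. This event implies $\xi<-1/4$, and $\xi$ is independent of $r_1$. By symmetry, its contribution to $G$ is at most
$$
\mathbb E\log^+(1/r)\;\Pr(\xi<-1/4)\le\big(1+\mathrm{KL}(q\|p)\big)\cdot16\,\mathbb E|\xi|^{1+\beta}.
$$
Now apply (13) to both contributions. ∎

**Proof of Corollary 1.** By hypothesis, $\Gamma_n$ is at most $\ell_n(\hat\theta)-\ell_n(\theta^*)$ plus the average gap at $(\theta^*,q_n^0)$. Lemma 2 and Markov's inequality give $\Gamma_n=O_p(1/n+V_nK^{-\beta})$. Hence (8) holds, and $\tilde\theta$ lies in the interior of $U$ with probability tending to one.

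It remains to check stationarity. Let $\Delta_{\theta,i}(z)=\log p_\theta(z|x_i)-\log p_{\tilde\theta}(z|x_i)$. Jensen's inequality, applied with the self-normalized weights at $\tilde\theta$, gives
$$
\mathcal L_n(\theta,\tilde q)-\mathcal L_n(\tilde\theta,\tilde q)\ge\ell_n(\theta)-\ell_n(\tilde\theta)+\frac1n\sum_iq_{K,i}(\Delta_{\theta,i}).
$$
The right side therefore has a local maximum at $\tilde\theta$. Each $G_i$ is finite, so S and (12) show that $q_{K,i}(M)<\infty$. Since $|\Delta_{\theta,i}|\le|\theta-\tilde\theta|M$ on $U$, we may differentiate under the integral, which gives (2). Theorem 2(b) completes the proof. ∎

## Appendix C. Proof of the Moment Thresholds

We use the following lower tail bound (Maurer, 2003). For independent $X_k\ge0$ and $t>0$,
$$
\Pr\Big(\sum X_k\le\sum\mathbb EX_k-t\Big)\le\exp\Big(-\frac{t^2}{2\sum\mathbb EX_k^2}\Big). \tag{14}
$$
In this appendix, $C$ depends only on $\alpha$ and $\beta$.

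**Lemma 3.** *Let $K\ge2$, $m=(1+\beta)\delta$ and $g=q_K/q$. Then*
$$
\|g-r\|_\delta\le C\,\|r\|_m^{1+\beta}K^{-\beta}.
$$
*Moreover, $\|K(g-r)+r(r-\mathbb Er^2)\|_\delta\to0$ as $K\to\infty$, uniformly over any set of pairs $(p,q)$ on which $r^{2\delta}$ is uniformly integrable.*

*Proof.* Put $\mu=\mathbb Er^m\ge1$, so that $\|r\|_m^{1+\beta}=\mu^{1/\delta}$. Identify $r$ with $r_1$. We have $g=r\,\mathbb E[1/\bar r\mid r]$, $1+y\ge1/2$, and
$$
\frac1{\bar r}=\frac1{1+y}-\frac\xi{(1+y)^2}+\frac{\xi^2}{(1+y)^2\bar r}.
$$
The middle term has conditional mean zero. Hence $g-r=T_1+T_2+T_3$, where
$$
T_1=-\frac{ry}{1+y},\qquad T_2=r\,\mathbb E\Big[\frac{\xi^2\mathbf 1_{\xi\ge-1/4}}{(1+y)^2\bar r}\,\Big|\,r\Big],\qquad T_3=r\,\mathbb E\Big[\frac{\xi^2\mathbf 1_{\xi<-1/4}}{(1+y)^2\bar r}\,\Big|\,r\Big].
$$

For $r\le1$ we have $|T_1|\le1/K$. For $r>1$ we have $|T_1|\le r\min(1,y)\le r^{1+\beta}K^{-\beta}$. Thus $\|T_1\|_\delta\le2\mu^{1/\delta}K^{-\beta}$.

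If $\xi\ge-1/4$, then $\bar r\ge\max(1/4,|\xi|)$, so $\xi^2/\bar r\le4|\xi|^{1+\beta}$. By (13), $T_2\le CK^{-\beta}r\,\mathbb Er^{1+\beta}$. Log-convexity of moments and $\mathbb Er=1$ give $\mathbb Er^u\le\mu^{(u-1)/(m-1)}$ for $1\le u\le m$. Therefore $\|r\|_\delta\,\mathbb Er^{1+\beta}\le\mu^{1/\delta}$, which gives the required bound on $T_2$.

Let $P_-=\Pr(\xi<-1/4)$. Since $\xi\ge-1$, $r/\bar r\le K$ and $\mathbb E[r/\bar r]=1$, we have $T_3\le4KP_-$ and $\mathbb ET_3\le4$. Set $R=(8\mu)^{1/(m-1)}$. The variable $\min(r,R)$ has mean at least $7/8$ and second moment at most $R$. The event $\xi<-1/4$ implies $\sum_{k\ge2}r_k<\frac34(K-1)$, so (14) gives $P_-\le e^{-K/(256R)}$. Hence
$$
\mathbb ET_3^\delta\le C(KP_-)^{\delta-1}\le CK^{\delta-1}(R/K)^{m-1}\le C\mu K^{-\beta\delta}.
$$
This proves the first claim.

For the second, take $\beta=1$ and any sequence of pairs from the set, with $K\to\infty$. Then $\mu$ is bounded, so $KT_3\le4K^2P_-\to0$. Next,
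$$
|KT_1+r(r-1)|\le(1+r^2)\min(1,2|y|),
$$
which tends to zero in $L^\delta$ by uniform integrability.

Finally, let $W=\mathbf 1_{\xi\ge-1/4}/((1+y)^2\bar r)$. It lies in $[0,16]$ and tends to one in probability. Hölder's inequality gives
$$
|KT_2-rK\,\mathbb E\xi^2|\le r\,\|K\xi^2\|_\delta\;\mathbb E\big[|W-1|^\alpha\mid r\big]^{1/\alpha}.
$$
The Marcinkiewicz–Zygmund inequality gives $\|K\xi^2\|_\delta\le C\|r-1\|_{2\delta}^2$. The last factor is bounded and tends to zero in probability, so the right side tends to zero in $L^\delta$. Since $K\mathbb E\xi^2=(1-1/K)(\mathbb Er^2-1)$, adding the three terms proves the claim. ∎

**Proof of Theorem 3.** (a) Since $p(s)=0$, Hölder's inequality gives $|q_K(s)|\le\|s\|_\alpha\|g-r\|_\delta$. Combine Lemma 3, (9) and the law of large numbers with (2) and (4).

(b) Let $v=\mathbb Er^2\ge1$ and $\bar w=\frac1K\sum_kr_ks(z_k)$. As $\mathbb E\bar w=0$, we have $q_K(s)=\mathbb E[\bar w(1-\bar r)/\bar r]$. By Cauchy–Schwarz, the event $\{\bar r\ge1/2\}$ contributes at most $2\|rs\|_2\|r-1\|_2/K$.

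On the complement, the integrand is at most $\max_k|s(z_k)|$ in norm. It therefore contributes at most $K^{1/\alpha}\|s\|_\alpha P_0^{1-1/\alpha}$, where $P_0=\Pr(\bar r<1/2)$. Chebyshev's inequality gives $P_0\le4\|r-1\|_2^2/K$, and (14) gives $P_0\le e^{-K/(8v)}$. Since $\alpha>2$,
$$
P_0^{1-1/\alpha}=P_0^{1/2}P_0^{1/2-1/\alpha}\le C\,\|r-1\|_2\,K^{-1/2}(v/K)^{1/2+1/\alpha}.
$$
Together these give
$$
K|q_K(s)|\le Cv\big(\|rs\|_2+\|r-1\|_2\|s\|_\alpha\big).
$$
Log-convexity of moments gives $v^2\le\|r\|_4^{8/3}\le\|r\|_4^3$. By (10) and Cauchy–Schwarz, the supremum of the right side is $P$-integrable. We conclude as in (a).

(c) For $j\ge2$, let $e_j(x)$ be the supremum of $|Kq_K(s)+b(\theta^*,\phi^*;x)|$ over $K\ge j$ and over parameters in $U\times\Phi$ within $1/j$ of $(\theta^*,\phi^*)$. By (9), $\sup\|s\|_\alpha$ is finite almost surely. The second claim of Lemma 3, the identity $q(rs)=0$ and the continuity of $b$ then give $e_j(x)\to0$.

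By the first claim of Lemma 3 and Hölder's inequality, $e_j$ is dominated by a multiple of the integrand in (9). Thus $\mathbb E_Pe_j\to0$. Applying the law of large numbers for fixed $j$ and then letting $j\to\infty$ gives $\frac Kn\sum_iq_{K,i}(s_i)\to-b^*$ in probability. The claims follow from (2), (4) and R. ∎

## Appendix D. Construction of the Lower Bounds

In all three models, $x=(u,A)$, where $u\sim N(\theta,1)$ and $A$ is independent of $u$ with a fixed law. We take $\Theta=[-1,1]$ and $\theta^*=0$, and complete the model by specifying $p_\theta(z|x)$. Then $\ell_n(\theta)=-\frac12(\theta-\bar u)^2$ up to a constant. Assumption R holds, and $\hat\theta=\bar u$ with probability tending to one. We write $\gamma=\gamma_n$.

Each family prescribes the proposal when $A$ lies in a set $\mathcal A$ and leaves it free otherwise. Free proposals are optimized to the exact posterior, so $\tilde\theta$ maximizes
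$$
-\tfrac12(\theta-\bar u)^2-\frac1n\sum_{i:A_i\in\mathcal A}G_i(\theta). \tag{15}
$$
Comparison with $\theta=0$ gives
$$
\tfrac12(\tilde\theta-\bar u)^2\le\Gamma_n\le\tfrac12\bar u^2+\frac1n\sum_{i:A_i\in\mathcal A}G_i(0). \tag{16}
$$
When $z$ takes finitely many values, the first-order condition shows that either $\tilde\theta=1$ or
$$
\tilde\theta-\bar u\ge\frac1n\sum_{i:A_i\in\mathcal A}-G_i'(\tilde\theta),\qquad -G'(\theta)=\sum_z\partial_\theta p_\theta(z|x)\,h(r(z)). \tag{17}
$$
Finally, for $0<t<t'$, equation (1) and Jensen's inequality give
$$
h(t)-h(t')\ge K(t'-t)\,\mathbb E(t'+r_2+\dots+r_K)^{-2}\ge\frac{K(t'-t)}{(K+t')^2}. \tag{18}
$$

**Proof of Theorem 4(a).** Let $A-1$ be standard exponential, let $z\in\{0,1\}$, and set $p_\theta(1|x)=e^{-(2+\theta)A}$. Then $M(x,1)=A$ and $M(x,0)\le1$. Hence $p(e^M)\le1+e$ and S holds. Here
$$
-G'(\theta)=A\,p_\theta(1|x)\big[h(r(0))-h(r(1))\big].
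$$
For each $n$, we choose the family according to which of the two terms in the claimed bound is larger.

*Case 1: $\sqrt{\gamma/K}\ge\gamma\log(1/\gamma)$.* Then $\tau=\sqrt{K\gamma}\le1$ for large $n$. Take $\mathcal A=[1,2]$ and $q=p_\tau(\cdot|x)$. The weights are bounded above and below by absolute constants, and $|r-1|\le C\tau$ at $\theta=0$. Thus $G(0)\le C\tau^2/K=C\gamma$, and (16) gives $\Gamma_n=O_p(\gamma)$.

If $\tilde\theta\ge\tau/2$, then $\tilde\theta-\bar u\ge\tau/4$ with probability tending to one, because $\tau\ge\sqrt\gamma\gg n^{-1/2}$. Otherwise $r(0)<1$ and $r(1)\ge1+\tau/2$ at $\tilde\theta$, so (18) gives $-G'(\tilde\theta)\ge c\tau/K$ on $\mathcal A$. A positive fraction of the data lies in $\mathcal A$, and (17) applies. Either way, $\tilde\theta-\bar u\ge c\tau/K=c\sqrt{\gamma/K}$.

*Case 2: $\sqrt{\gamma/K}<\gamma\log(1/\gamma)$.* Let $L=\frac13\log(1/\gamma)$, $\mathcal A=[L,L+1]$ and $q(1|x)=e^{-3A}/(2K)$. Since $ne^{-L}\to\infty$, the fraction of the data in $\mathcal A$ is $(e-1+o_p(1))e^{-L}$.

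For every $\theta$ we have $r(1)\ge2K$ and $1-p_\theta(1|x)\le r(0)\le1$. Therefore $G(0)\le-\log(1-e^{-2L})\le2e^{-2L}$. By (16), $\Gamma_n=O_p(\gamma)$ and $L\tilde\theta=o_p(1)$. Also, $h(r(0))\ge1$ by Jensen's inequality, while $h(r(1))\le K/r(1)\le1/2$. Hence $-G'(\tilde\theta)\ge cLe^{-2L}$ on $\mathcal A$. Now (17) gives $\tilde\theta-\bar u\ge cLe^{-3L}$, which is a constant multiple of $\gamma\log(1/\gamma)$. ∎

**Proof of Theorem 4(b).** Let $A$ be uniform on $[0,1]$ and $z\in\{0,1,2,\dots\}$. For $z\ge1$, set
$$
p_\theta(z|x)=\exp\{-z(2+\sin(\theta\log z))\}.
$$
The remaining mass, which exceeds $1/e$, is placed at $0$. Then $e^{-1-3z}\le p_\theta(z|x)\le e^{-z}$ for all $z$. Also, $M(x,0)$ is bounded and $M(x,z)\le z\log z$ for $z\ge1$. This gives the stated moments.

Take $\mathcal A=[0,\gamma]$, $j=\lceil e^{1/\sqrt\gamma}\rceil$ and $\omega=\log j$. Let $\lambda$ be the law proportional to $2^{-z}$ on $\{z\ne j\}$, whose mean is at most $2$. For large $n$, define $t\in(0,1)$ by $(1-t)^K=\eta:=30/j$. The proposal puts mass $1-t$ on $j$ and distributes mass $t$ according to $\lambda$. Let $N\sim\mathrm{Bin}(K,t)$ count the particles different from $j$.

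The event $\{N=0\}$ contributes $30(2+\sin\omega\theta)+\eta\log(1-t)$ to $G=\mathbb E[-\log\bar r]$. The last term lies in $[-1,0]$, since $1-t\ge\eta$.

The event $\{N\ge1\}$ contributes at least $-\mathbb E\bar r=-1$. On this event, $\bar r\ge(Kt)^{-1}\sum_{k:z_k\ne j}p_\theta(z_k|x)$, so Jensen's inequality gives
$$
\mathbb E[-\log\bar r\mid N]\le\log(Kt/N)+\lambda(1+3z)\le\frac{2Kt}{N+1}+7.
$$
As $\mathbb E[1/(N+1)]\le1/(Kt)$, the contribution is at most $9$. For all $K$ and $\theta$, therefore,
$$
-2\le G(\theta)-30(2+\sin\omega\theta)\le9.
$$

The fraction of the data in $\mathcal A$ is $(1+o_p(1))\gamma$, so (16) gives $\Gamma_n=O_p(\gamma)$. At $\theta_1=-\pi/(2\omega)$ we have $G\le39$, whereas $G\ge43$ for $|\theta|\le1/(2\omega)$. Moreover $\omega^2\gamma\to1$ and $\bar u=o_p(\sqrt\gamma)$. The value of (15) at $\theta_1$ thus exceeds its maximum over $|\theta|\le1/(2\omega)$ by at least $(4-\pi^2/8+o_p(1))\gamma$. With probability tending to one, this forces $|\tilde\theta|>1/(2\omega)$, and hence $|\tilde\theta-\bar u|\ge\sqrt\gamma/3$. ∎

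**Proof of Theorem 4(c).** Choose $\beta<\beta'<1/(2\rho)$, and let $\Pr(A>t)=(t/4)^{-\beta'}$ for $t\ge4$. Take $\mathcal A=[4,\infty)$ and, on $z\in\{0,1,2\}$,
$$
p_\theta(\cdot|x)=\Big(\frac14,\ \frac14+\frac\theta{16},\ \frac12-\frac\theta{16}\Big),\qquad q(\cdot|x)=\Big(1-\frac2A,\ \frac1A,\ \frac1A\Big).
$$
We have $s(0)=0$, $|s|\le1$ and $r\le A$. Hence $\|s\|_\alpha\le(2/A)^{1/\alpha}$, and $\mathbb Er^m\le A^{m-1}$ for all $m\ge1$. The integrand in (9) is therefore at most $2A^\beta$, which is integrable. The score and $\mathrm{KL}(q\|p)$ are bounded, so S holds and $V_n$ is bounded.

Since $r(2)-r(1)\ge A/8$, inequality (18) gives
$$
-G'(\theta)\ge\frac{KA}{128(K+A)^2}.
$$
This is always positive, and it is at least an absolute constant when $A\in[4K,8K]$. That event has probability $(1-2^{-\beta'})K^{-\beta'}\ge cn^{-\rho\beta'}$, so its empirical frequency is at least half its probability with probability tending to one. By (17), either $\tilde\theta=1$ or $\tilde\theta-\bar u\ge c'n^{-\rho\beta'}$. The claim follows because $\rho\beta'<1/2$. ∎
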